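# On the Limits of Randomization for Scheduling Real-Time Traffic in General Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-hop scheduling of packets with deadlines under an interference graph and Markovian traffic. Tsanikidis and Ghaderi showed that, on a graph with $n$ maximal independent sets, a randomized policy supports a fraction $\frac{n}{2n-1}=\frac12+\frac1{4n-2}$ of the rate region of a non-causal scheduler. We show that only the exponent of $n$ in the margin over $1/2$ can be substantially improved. For every sufficiently large $n$, we construct a network with at most $n$ links, at most $n$ maximal independent sets, and deadlines at most $n$. A non-causal scheduler delivers every packet in this network, but no causal policy supports a common delivery ratio above $\frac12+n^{-\alpha}$, where $\alpha=10^{-4}$. The policy may be randomized, know the traffic law, and use unlimited memory and computation. Hence the best guarantee against the non-causal region, over graphs with at most $n$ maximal independent sets, is $\frac12+n^{-\Theta(1)}$. The same upper bound holds for the efficiency ratio, whose benchmark is causal, for finite-memory policies that depend semialgebraically on the deficits.

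## I. Introduction

In real-time wireless applications, a packet is useful only if it is delivered before its deadline. Each link asks for a prescribed fraction of its packets, called its *delivery ratio*, to be delivered in time. Whether this is possible depends on the timing of future arrivals, which the scheduler usually cannot see.

Optimal policies are known when time is divided into frames and the traffic of each frame is available in advance [2], [3]. Without that assumption, Largest-Deficit-First (LDF) has a guarantee that deteriorates with the interference degree [4]. Tsanikidis and Ghaderi [1] removed this dependence through randomization. Their policy AMIX-MS achieves the ratio $n/(2n-1)$ on every graph with $n$ maximal independent sets, for all Markovian traffic. Their proof establishes this ratio even against a scheduler that sees the future. They later showed that deterministic Max-Weight Scheduling (MWS) achieves exactly $1/2$ [5].

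The gain of AMIX-MS over MWS is thus a margin of $1/(4n-2)$. Since AMIX-MS selects links without looking at deadlines or past arrivals, one might hope that a better policy has a constant margin, or at least one of order $1/\log n$. The converse results of [4], [5] concern particular policies and do not exclude this. The only bound we know for all randomized policies comes from single-buffer management, where no policy obtains more than $4/5$ of the offline weighted gain [6]; see [7] for a recent account.

A related literature concerns online welfare maximization, where a guarantee of the same form holds for $n$ agents [8]. Kapralov, Post and Vondrák [9], building on the hard instance for online matching [10], proved that polynomial-time algorithms cannot beat $1/2$ by a constant for coverage valuations unless $\mathrm{NP}=\mathrm{RP}$. Information-theoretic bounds for another online coverage problem appear in [11], which adapts welfare instances of Udwani and Wajc. We borrow from [9], [10] the ideas of eliminating a hidden random part of the instance and bounding the online gain by a tangent. In those problems, however, the adversary decides which actions are available at each step. A wireless scheduler knows the graph, sees each deadline on arrival, and may use any independent set in any slot. We must also keep the total number of maximal independent sets, over all possible histories, polynomial in the inverse margin.

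### A. Contributions

**A Polynomial Converse for All Causal Policies.** We construct networks on which a non-causal scheduler delivers everything and causal policies deliver at most a fraction $1/2+\epsilon$. The number of links, the number of maximal independent sets, and the deadlines are all polynomial in $1/\epsilon$. No complexity assumption is needed. Together with [1], this determines the worst-case margin against the non-causal region up to the constant in the exponent. We do not determine that constant.

**A Converse for the Efficiency Ratio.** On the same graphs, the bound also holds against the best causal policy, for every finite-memory policy whose decision probabilities are semialgebraic functions of the deficits. This class contains LDF, MWS and AMIX-MS, and it permits arbitrary use of the deadlines.

## II. Model and Definitions

We use the model of [1].

*Network and Traffic.* The $K$ links are the vertices of an interference graph $G$. In each slot, the scheduler chooses an independent set and transmits one packet from each nonempty link in it. At most $a_{\max}$ packets arrive to a link per slot. Each has a deadline of at most $d_{\max}$ slots, announced on arrival, after which it is dropped. Arrivals and deadlines are a function of an irreducible finite Markov chain, which may be periodic and whose state may be hidden. The arrival rate of link $l$ is $\bar a_l$.

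*Deficits.* Link $l$ requires a delivery ratio $p_l$. Its deficit obeys
$$w_l(t+1)=[w_l(t)+\tilde a_l(t)-I_l(t)]^+, \tag{1}$$
where $I_l(t)$ indicates a transmission. Each arrival contributes to $\tilde a_l(t)$ either $p_l$ or an independent Bernoulli($p_l$) variable. Our results hold under both conventions. A policy $\mu$ *supports* the rate vector $(p_l\bar a_l)_l$ if $\limsup_t \frac1t\sum_{s\le t}\mathbb E[w_l(s)]<\infty$ for all $l$. Let $\Lambda_\mu$ be the set of vectors that it supports.

*Benchmarks.* A causal policy sees neither future arrivals nor the hidden state. Let $\Lambda$ be the union of $\Lambda_\mu$ over causal policies. A *frame* consists of $k$ successive returns of the traffic chain to its initial state. A *non-causal framed policy* sees the traffic of each frame in advance and discards what is left at its end. Let $\Lambda_{NC}$ be the union, over $k$, of the interiors of the regions supported by such policies. For a causal policy $\mu$ on $G$, put
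$$\begin{aligned}
\gamma^\star_\mu(G)&=\sup\{\gamma:\ \gamma\Lambda\subseteq\Lambda_\mu\text{ for all Markovian traffic}\},\\
\rho_\mu(G)&=\sup\{\rho:\ \rho\Lambda_{NC}\subseteq\Lambda_\mu\text{ for all Markovian traffic}\}.
\end{aligned}$$
The first quantity is the *efficiency ratio*. The analysis in [1] bounds it by bounding the second.

*Objective.* We study
$$\rho(n)=\inf_G\ \sup_{\mu\text{ causal}}\rho_\mu(G),$$
where $G$ ranges over graphs with at most $n$ maximal independent sets. By [1, Proposition 1 and Theorem 4], AMIX-MS has $\rho_\mu(G)\ge n/(2n-1)$ on each such graph.

## III. Limits of Randomized Scheduling

We first state the results and then describe the network. Throughout, $\alpha=10^{-4}$.

### A. Arbitrary Causal Policies

**Theorem 1.** *For every sufficiently large $n$, there are a graph $G_n$, with at most $n$ links and at most $n$ maximal independent sets, and a Markovian traffic process with $a_{\max}=1$, $d_{\max}\le n$ and all $\bar a_l>0$, such that:*

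1. *a non-causal framed policy delivers every packet;*
2. *no causal policy supports a common delivery ratio $p>\frac12+n^{-\alpha}$.*

Part 1 implies that $p\bar a\in\Lambda_{NC}$ for every $0<p<1$. Combining part 2 with the guarantee of AMIX-MS gives the following.

**Corollary 1.1.** *For every sufficiently large $n$,*
$$\frac12+\frac1{4n-2}\ \le\ \rho(n)\ \le\ \frac12+n^{-\alpha}.$$
*In particular, $\rho(n)=\frac12+n^{-\Theta(1)}$.*

**Remark 1.** The result is asymptotic, and we have not optimized $\alpha$. It concerns the worst graph with a given number of maximal independent sets. It gives no bound for special families such as collocated or complete multipartite networks.

### B. Deficit-Based Policies

**Definition 1.** A policy is *semialgebraic* if it has finitely many memory states and acts as follows. In each slot, it draws the packets to transmit and its next memory state from a distribution that depends on its memory, the buffers, the current arrivals, and the deficit vector $w$. When the other arguments are fixed, each probability is a semialgebraic function of $w$, that is, its graph is a finite Boolean combination of polynomial inequalities.

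The probabilities of LDF, MWS and AMIX-MS are piecewise rational in $w$, with fixed conventions for ties and zero weights. These policies are therefore semialgebraic.

**Theorem 2.** *For every sufficiently large $n$, every semialgebraic policy $\mu$ has $\gamma^\star_\mu(G_n)\le\frac12+n^{-\alpha}$.*

**Remark 2.** The traffic used for Theorem 2 is periodic and depends on $\mu$. A policy with unbounded memory could learn it, and we claim no bound on the efficiency ratio of such policies. Theorem 1 has no such restriction.

### C. The Network and Its Traffic

Fix a large integer $m$ and set
$$S=2^m,\qquad B=8\cdot72^{3m},\qquad T=3^mB.$$
The traffic consists of independent *periods* of $T$ slots.

*Time Tree.* A *node* is a word $v$ over $\{1,2,3\}$ of length $|v|\le m$. The nodes of length $m$ are *leaves*. We write $v\preceq u$ if $v$ is a prefix of $u$, and $v^{<j}=v_1\cdots v_{j-1}$. The leaves, in lexicographic order, each receive $B$ consecutive slots of the period. Node $v$ owns the $T_v=3^{m-|v|}B$ slots of its leaves.

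*Secrets.* In each period, every internal node $u$ draws an independent uniform *secret* $\eta_u=(g,h)\in\{0,1\}^2$. The bit $g$ is disclosed when the second child of $u$ begins, and $h$ when the third begins. Accordingly, let
$$\mathrm{rev}_1(g,h)=\varnothing,\qquad \mathrm{rev}_2(g,h)=g,\qquad \mathrm{rev}_3(g,h)=(g,h).$$
The *transcript* at $v$ is $\kappa_v=(\mathrm{rev}_{v_j}(\eta_{v^{<j}}))_{j\le|v|}$. It has at most $4^{|v|}$ possible values.

A *label* is a pair $y=(y',y'')\in\{0,1,2\}\times\{0,1\}$. A secret splits the six labels evenly among the three children:
$$\mathrm{dir}(y,(g,h))=\begin{cases}1&y'=g,\\ 2&y'\ne g,\ y''=h,\\ 3&y'\ne g,\ y''\ne h.\end{cases}$$

*Links.* For each node $v$ and each possible transcript $\kappa$ at $v$, create a *group* $(v,\kappa)$ of
$$N_v=\lfloor S\,W_vT_v\rfloor$$
links. The numbers $W_v\in[0,1]$ are defined in (4) below. Each link $l$ of the group has a label $y_u(l)$ for every internal node $u\succeq v$, and a *color* $z_x(l)\in\{1,\dots,B\}$ for every leaf $x\succeq v$. All labels and colors are independent and uniform. They are drawn once, as part of the graph, and are known to the scheduler.

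*Interference.* A *plan* is a triple $M=(x,z,\theta)$, consisting of a leaf $x$, a color $z$, and guesses $\theta_1,\dots,\theta_m\in\{0,1\}^2$ for the secrets on the path to $x$. There are $12^mB$ plans. A link $l$ of group $(v,\kappa)$ *lies on* $M$ if

- (a) $v\preceq x$ and $z_x(l)=z$;
- (b) $(\mathrm{rev}_{x_j}(\theta_j))_{j\le|v|}=\kappa$;
- (c) $\mathrm{dir}(y_{x^{<j}}(l),\theta_j)=x_j$ for all $j>|v|$.

Two links interfere unless they lie on a common plan. In Section V-D we fix the labels and colors and delete a few links, after which every independent set lies on a single plan.

*Arrivals.* In the first slot of node $v$, every link of group $(v,\kappa_v)$ receives one packet. This packet expires after the last slot of $v$. Before the deletions, each period has $N=\sum_vN_v$ packets.

This traffic is Markovian. Its state is the position in the period together with the secrets, which are forgotten in the last slot. If the chain starts from that last-slot state, the frames with $k=1$ are exactly the periods.

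*The Non-Causal Schedule.* In slot $z$ of leaf $x$, use the plan $(x,z,\theta)$ whose guesses are the true secrets. The map $\mathrm{dir}$ routes each packet from its node $v$ to a leaf $x\succeq v$, where it is sent in the slot given by its color. Hence every packet is delivered.

## IV. Analysis Technique

We bound the service given to one group by a constant plus a price for each plan used. We then choose the group sizes so that, in every slot, all plans have the same bound on their expected total price.

*Classes.* Fix the secrets and a node $v$. A *random link of $v$* is a link of group $(v,\kappa_v)$ with fresh uniform labels and colors.

Let $\sigma$ be a word over the five letters $1^+,1^-,2^+,2^-,3$, with $|\sigma|\le m-|v|$. With its signs removed, $\sigma$ describes a path down from $v$. Each letter imposes a condition on the label $(y',y'')$ at the node that the path is leaving, in terms of that node's secret $(g,h)$. These conditions are listed in the table, whose last two columns are used below. The *class* $\sigma$ is the event that a random link of $v$ meets all the conditions.

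| letter $e$ | condition | $r_e$ | $c_e$, with $s=2/(2+r)$ |
|---|---|---|---|
| $1^+$ | $y'=g$ | $r/2$ | $1$ |
| $1^-$ | $y'=1-g$ | $r/2$ | $1/(1+r)$ |
| $2^+$ | $y'\ne g,\ y''=h$ | $r/2$ | $(1+s)/2$ |
| $2^-$ | $y'\ne g,\ y''\ne h$ | $r/2$ | $(1+s)/(2(1+r))$ |
| $3$ | $y'\ne g,\ y''\ne h$ | $r$ | $s(1+s)/2$ |

A plan $M=(x,z,\theta)$ *reaches* a node $u$ if $u\preceq x$ and $(\mathrm{rev}_{x_j}(\theta_j))_{j\le|u|}=\kappa_u$. It then reaches all ancestors of $u$. If $M$ does not reach $v$, no link of group $(v,\kappa_v)$ lies on it.

If $M$ reaches $u\succeq v$, let $\sigma(M;v,u)$ be the path from $v$ to $u$ with the following signs. A step $1$ has sign $+$ exactly when $M$ guesses the corresponding bit $g$ correctly. A step $2$ has sign $+$ exactly when $M$ guesses $h$ correctly. Condition (c) for the steps from $v$ to $u$ is then precisely the class $\sigma(M;v,u)$.

*Prices.* We attach three numbers $(r,\beta,\omega)$ to each word. The empty word has $(1,1,0)$. If $\sigma$ has $(r,\beta,\omega)$, then $\sigma e$ has
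$$\big(r_e,\ \ \beta c_e,\ \ \omega+6\beta(1-c_e)\big),\quad\text{with the last entry halved if }e=1^-. \tag{2}$$
The *price* of $\sigma$ is
$$\pi(\sigma)=\min_{\sigma'\preceq\sigma}\Big(\beta(\sigma')+\sqrt{\omega(\sigma')}\Big). \tag{3}$$

Here $r(\sigma)$ is the probability that uniform guessing produces the signs of $\sigma$. Informally, $\beta$ is the marginal value of serving the class when the scheduler guesses uniformly. The surcharge $\sqrt\omega$ pays for the advantage of concentrating on a few classes. The halving in (2) makes this surcharge decay geometrically on average, which is why a tree of logarithmic depth suffices.

**Proposition 1.** *Fix the secrets and a node $v$. Let $M_1,\dots,M_J$ be plans, where $M_i$ reaches a node $u_i\succeq v$. The probability that a random link of $v$ lies on at least one of them is at most*
$$\frac14+\frac1{T_v}\sum_{i=1}^J\pi\big(\sigma(M_i;v,u_i)\big).$$

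The proposition holds for arbitrary plans, including plans chosen with knowledge of the secrets. Causality enters only when we average the price over the signs.

*Group Sizes.* The average price of a long word is close to $1/4$, so that $T_v$ plans serve about half of a group. A scheduler can, however, use a plan meant for another time, such as one whose secrets have already been disclosed. Such a plan leaves the current path of the tree early and may have a higher price. In return, it misses the groups released further down the current path. We choose the sizes so that these two effects cancel.

For $v\preceq u$, let $\bar\pi(v,u)$ be the average of $\pi$ over all signings of the path from $v$ to $u$. Since $\bar\pi(u,u)=1$, the equations
$$\sum_{v\preceq u}W_v\,\bar\pi(v,u)=1\qquad\text{for every node }u \tag{4}$$
define the numbers $W_u$ recursively from the root.

**Proposition 2.** *We have $0\le W_v\le1$ for all $v$, and*
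$$\sum_vW_vT_v\ge4T\big(1-e^{-m/600}\big).$$

## V. Proofs of Main Results

We prove the two propositions, bound the gain of causal policies, and then deduce the theorems.

### A. Proof of Proposition 1

For $\chi=(\beta,\omega)$ with $\beta>0$ and $\omega\ge0$, define
$$\psi_\chi(\zeta)=\min\Big\{\frac\beta\zeta,\ \beta+\sqrt{\omega[1-\zeta]^+}\Big\},\qquad f_\chi(X)=\int_X^1\psi_\chi(\zeta)\,d\zeta\quad(X\ge0).$$
The function $\psi_\chi$ is nonincreasing, equals $\beta$ at $1$, and is at most $\beta+\sqrt\omega$. Thus $f_\chi$ is convex and $(\beta+\sqrt\omega)$-Lipschitz, and $f_\chi(X)\ge\beta(1-X)$. Moreover, $f_\chi(X)=-\beta\ln X$ for $X\ge1$, and $f_\chi$ is nondecreasing in $\omega$.

For $a\in[0,1]$ and $\bar a,c\in(0,1]$, put
$$\Phi_\chi(a\mid\bar a)=\bar a\,f_\chi(a/\bar a),\qquad \chi\circ c=\big(\beta c,\ \omega+6\beta(1-c)\big).$$
Note that $(\chi\circ c)\circ c'=\chi\circ(cc')$. Call $\chi$ *admissible* if $\omega+6\beta\le6$. The operation $\circ$ preserves $\omega+6\beta$, so every pair produced by (2) is admissible.

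**Lemma 1.** *Let $\chi=(\beta,\omega)$ be admissible, let $a,b,\vartheta\in[0,1]$, and let $\bar a,\bar b\in(0,1]$. Then*

*(i)* $\ \Phi_\chi\big(\vartheta a+(1-\vartheta)b\mid\vartheta\bar a+(1-\vartheta)\bar b\big)\le\vartheta\,\Phi_\chi(a\mid\bar a)+(1-\vartheta)\,\Phi_\chi(b\mid\bar b)$;

*(ii)* $\ \Phi_\chi\big(\frac{1+a}2\mid\frac{1+\bar a}2\big)\le\frac12\,\Phi_{(\beta,\omega/2)}(a\mid\bar a)$;

*(iii)* $\ \Phi_\chi(ab\mid\bar a\bar b)\le\Phi_{\chi\circ\bar b}(a\mid\bar a)+\Phi_{\chi\circ\bar a}(b\mid\bar b)$.

*Proof.* Write $X=a/\bar a$ and $Y=b/\bar b$. Part (i) is Jensen's inequality for $f_\chi$, with weights proportional to $\vartheta\bar a$ and $(1-\vartheta)\bar b$.

For (ii), let $\nu=\bar a/(1+\bar a)\le1/2$. Then
$$f_\chi\Big(\frac{1+a}{1+\bar a}\Big)=f_\chi(1-\nu+\nu X)=\nu\int_X^1\psi_\chi(1-\nu+\nu\zeta)\,d\zeta.$$
The integrand is at most $\psi_{(\beta,\omega/2)}(\zeta)$ for $\zeta\le1$, and at least that value for $\zeta\ge1$. Hence the right side is at most $\nu f_{(\beta,\omega/2)}(X)$. Multiplying by $(1+\bar a)/2$ gives (ii).

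For (iii), divide by $\bar a\bar b$. We must show that
$$f_\chi(XY)\le f_1(X)+f_2(Y),\qquad f_1=f_{\chi\circ\bar b}/\bar b,\quad f_2=f_{\chi\circ\bar a}/\bar a.$$
Write $\chi\circ\bar b=(\beta',\omega')$. Then $f_1=f_{(\beta,\,\omega'/\bar b^2)}\ge f_\chi$, and similarly $f_2\ge f_\chi$. We use the identity
$$f_\chi(XY)-f_\chi(Y)=\int_X^1Y\psi_\chi(Y\zeta)\,d\zeta. \tag{5}$$

**Case 1:** $X,Y\ge1$. Here $f_\chi(XY)=f_\chi(X)+f_\chi(Y)$.

**Case 2:** $X,Y\le1$. The function $\zeta\psi_\chi(\zeta)=\min\{\beta,\ \beta\zeta+\sqrt\omega\,\zeta\sqrt{1-\zeta}\}$ is concave on $[0,1]$ and attains its maximum at $1$. It is therefore nondecreasing. Thus $Y\psi_\chi(Y\zeta)\le\psi_\chi(\zeta)$, and (5) is at most $f_\chi(X)$.

**Case 3:** $X<1<Y$, the remaining case being symmetric. By (5), it suffices to prove that
$$Y\psi_\chi(Y\zeta)\le\psi_{(\beta',\omega')}(\zeta)/\bar b\qquad(0<\zeta<1). \tag{6}$$
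The left side is at most $\beta/\zeta$, so (6) holds if $\psi_{(\beta',\omega')}(\zeta)=\beta'/\zeta$.

Otherwise, put $d=1-\zeta$. We have $\beta'+\sqrt{\omega'd}<\beta'/(1-d)$ and $\beta'\le1$, and hence $\sqrt d>(1-d)\sqrt{\omega'}$. It follows that $\sqrt d\ge\sqrt{\omega'}/3$. Indeed, this is immediate if $d\le2/3$, and it follows from $\omega'\le6$ if $d>2/3$. Therefore
$$(\sqrt{\omega'}-\sqrt\omega)\sqrt d\ \ge\ \frac{(\sqrt{\omega'}-\sqrt\omega)\sqrt{\omega'}}3\ \ge\ \frac{\omega'-\omega}6=\beta-\beta'.$$
Since $1<Y\le1/\bar b$, the left side of (6) is at most
$$(\beta+\sqrt{\omega d})/\bar b\le(\beta'+\sqrt{\omega'd})/\bar b,$$
which is the right side of (6). ∎

For five numbers $U_e\in[0,1]$, define
$$F(U)=\frac13U_{1^+}+\frac23\cdot\frac{1+U_{1^-}}2\cdot\frac{U_{2^+}+U_{2^-}U_3}2. \tag{7}$$
Consider the point $\bar U_e=1/(1+r_e)$. Its first four coordinates equal $s$, and its last is $1/(1+r)$. Direct substitution gives
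$$\frac{\bar U_{2^+}+\bar U_{2^-}\bar U_3}2=\frac1{1+r},\qquad F(\bar U)=\frac1{1+r},\qquad \frac{\partial F}{\partial U_e}(\bar U)=\frac{c_e}3. \tag{8}$$
Applying $-r\,\frac{d}{dr}$ to the middle identity yields
$$\frac13\sum_e\frac{c_er_e}{(1+r_e)^2}=\frac r{(1+r)^2}.$$
By induction on $j$,
$$3^{-j}\sum_{|\sigma|=j}\frac{\beta(\sigma)\,r(\sigma)}{(1+r(\sigma))^2}=\frac14. \tag{9}$$

Write $\Phi_\sigma(a)=\Phi_{(\beta(\sigma),\omega(\sigma))}\big(a\mid\frac1{1+r(\sigma)}\big)$.

**Lemma 2.** *For every word $\sigma$ and every $U\in[0,1]^5$,*
$$\Phi_\sigma(F(U))\le\frac13\sum_e\Phi_{\sigma e}(U_e).$$

*Proof.* Let $\chi=(\beta(\sigma),\omega(\sigma))$ and $r=r(\sigma)$. Let $A=(1+U_{1^-})/2$ and $Z=(U_{2^+}+U_{2^-}U_3)/2$. Their values at $\bar U$ are $\bar A=(1+s)/2$ and $\bar Z=1/(1+r)$. By (8) and Lemma 1(i) and (iii),
$$\Phi_\sigma(F(U))\le\tfrac13\Phi_{\sigma1^+}(U_{1^+})+\tfrac23\Phi_{\chi\circ\bar Z}(A\mid\bar A)+\tfrac23\Phi_{\chi\circ\bar A}(Z\mid\bar Z).$$
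Part (ii) gives $\Phi_{\chi\circ\bar Z}(A\mid\bar A)\le\frac12\Phi_{\sigma1^-}(U_{1^-})$. Since $c_{2^+}=\bar A$, $c_{2^-}=\bar A\bar U_3$ and $c_3=\bar A\bar U_{2^-}$, parts (i) and (iii) give
$$\Phi_{\chi\circ\bar A}(Z\mid\bar Z)\le\tfrac12\big(\Phi_{\sigma2^+}(U_{2^+})+\Phi_{\sigma2^-}(U_{2^-})+\Phi_{\sigma3}(U_3)\big).$$
Substituting these two bounds proves the lemma. ∎

*Proof of Proposition 1.* Let $k=m-|v|$. Let $\sigma_i$ be a prefix of $\sigma(M_i;v,u_i)$ that attains the minimum in (3), and let $J_\sigma$ be the number of indices $i$ with $\sigma_i=\sigma$.

For $|\sigma|\le k$, let $U_\sigma$ be the probability, conditional on class $\sigma$, that the random link lies on no plan $M_i$ with $\sigma_i\succeq\sigma$. Define $U'_\sigma$ in the same way, using only the plans for which $\sigma_i$ strictly extends $\sigma$.

Given class $\sigma$, a plan with $\sigma_i=\sigma$ contains the link with probability $3^{-(k-|\sigma|)}/B=3^{|\sigma|}/T_v$. Thus $0\le U'_\sigma-U_\sigma\le J_\sigma3^{|\sigma|}/T_v$. The Lipschitz bound gives
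$$\Phi_\sigma(U_\sigma)\le\Phi_\sigma(U'_\sigma)+\Big(\beta(\sigma)+\sqrt{\omega(\sigma)}\Big)\frac{J_\sigma3^{|\sigma|}}{T_v}. \tag{10}$$

If $|\sigma|=k$, then $U'_\sigma=1$. If $|\sigma|<k$, we claim that
$$U'_\sigma=F\big((U_{\sigma e})_e\big). \tag{11}$$
To see this, condition on the label at the node where $\sigma$ ends. With probability $1/3$ it satisfies only the condition of $1^+$. Otherwise it satisfies the condition of $1^-$ with probability $1/2$. Independently of that, it satisfies either the condition of $2^+$ or those of both $2^-$ and $3$, each with probability $1/2$. The letters satisfied by one label lead to distinct children, and the labels and colors in the subtrees of distinct children are independent. This proves (11).

Apply (10), (11) and Lemma 2 repeatedly, starting from the empty word. We obtain
$$\frac12-U_\varnothing\ \le\ \Phi_\varnothing(U_\varnothing)\ \le\ \frac1{T_v}\sum_i\pi\big(\sigma(M_i;v,u_i)\big)+3^{-k}\sum_{|\sigma|=k}\Phi_\sigma(1).$$
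For a word with parameters $(r,\beta,\omega)$,
$$\Phi_\sigma(1)=-\frac{\beta\ln(1+r)}{1+r}\le-\frac{\beta r}{(1+r)^2}.$$
By (9), the last term of the preceding bound is at most $-1/4$. This gives the required bound on $1-U_\varnothing$. ∎

### B. Proof of Proposition 2

Let $q=\sqrt{11/12}$, so that $1-q\ge1/24$.

**Lemma 3.** *Let $\sigma$ be a uniform path of length $j$ with independent uniform signs. Then $\mathbb E[\pi(\sigma)]\le\frac14+6q^j$.*

*Proof.* The letters are independent. Each signed letter has probability $1/6$, and the letter $3$ has probability $1/3$. Let $r^{(j)},\beta^{(j)},\omega^{(j)}$ be the parameters after $j$ letters. Then $\mathbb E[r^{(j)}]=(2/3)^j$.

A word $\sigma$ has probability $3^{-j}r(\sigma)$, so (9) says that $\mathbb E[\beta^{(j)}/(1+r^{(j)})^2]=1/4$. Since $\beta\le1$ and $1-(1+r)^{-2}\le2r$,
$$\mathbb E[\beta^{(j)}]\le\tfrac14+2(2/3)^j.$$

In the order of the table, the five numbers $1-c_e$ are at most $0,\ r,\ r/4,\ 5r/4,\ 3r/4$. Their mean over a random letter is therefore at most $2r/3$. The halving in (2) occurs with probability $1/6$, so
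$$\mathbb E[\omega^{(j+1)}]\le\tfrac{11}{12}\,\mathbb E[\omega^{(j)}]+4(2/3)^j.$$
By induction, $\mathbb E[\omega^{(j)}]\le16\big((11/12)^j-(2/3)^j\big)$. Hence $\mathbb E[\sqrt{\omega^{(j)}}]\le4q^j$. The lemma follows from $\pi\le\beta+\sqrt\omega$ and $2/3\le q$. ∎

*Proof of Proposition 2.* The root has $W=1$. Let $u$ have parent $u'$. Prices do not increase when a word is extended, so $0\le\bar\pi(v,u)\le\bar\pi(v,u')$ for $v\preceq u'$. By induction and (4) at $u'$,
$$W_u=1-\sum_{v\preceq u'}W_v\,\bar\pi(v,u)\in[0,1].$$

Let $\overline W_i$ be the average of $W_v$ over $|v|=i$, so that $\sum_vW_vT_v=T\sum_{i=0}^m\overline W_i$. Average (4) over the nodes $u$ of length $j$. The factor $W_v$ depends only on the prefix $v$, and $\bar\pi(v,u)$ only on the rest of $u$. By Lemma 3,
$$1\le\sum_{i=0}^j\overline W_i\big(\tfrac14+6q^{j-i}\big). \tag{12}$$
Put
$$R_j=4-\sum_{i\le j}\overline W_i,\qquad D_j=\sum_{i\le j}q^{j-i}\,\overline W_i,\qquad V_j=R_j+D_j.$$
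Inequality (12) says that $R_j\le24D_j$, and hence $V_j\le25D_j$. Therefore
$$V_{j+1}=V_j-(1-q)D_j\le\big(1-\tfrac1{600}\big)V_j.$$
As $V_0=4$, we get $R_m\le V_m\le4e^{-m/600}$. ∎

There are at most $2\cdot3^m$ nodes, so Proposition 2 implies
$$4ST\big(1-e^{-m/600}\big)-2\cdot3^m\ \le\ N\ \le\ (m+1)ST. \tag{13}$$

### C. Gain Analysis of Causal Policies

For secrets $\eta$ and a sequence $\mathbf M=(M_1,\dots,M_T)$ of plans, one per slot, define the *nominal gain*
$$\mathcal G(\eta,\mathbf M)=\sum_vN_v\,\Pr\big[\text{a random link of }v\text{ lies on }M_t\text{ for some slot }t\text{ of }v\big].$$
The probability is over fresh labels and colors, so $\mathcal G$ is a deterministic function of $(\eta,\mathbf M)$.

**Lemma 4.** *Suppose that each $M_t$ is a function of the arrivals up to slot $t$ and of randomness independent of the period's secrets. Then*
$$\mathbb E[\mathcal G(\eta,\mathbf M)]\le N/4+ST.$$

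*Proof.* Let slot $t$ belong to leaf $x$, and let $u_t$ be the longest prefix of $x$ that $M_t$ reaches. Among the nodes that own slot $t$, only those with $v\preceq u_t$ can have links of their active groups on $M_t$. Proposition 1 and $N_v\le SW_vT_v$ give
$$\mathcal G(\eta,\mathbf M)\le\frac N4+S\sum_{t=1}^T\ \sum_{v\preceq u_t}W_v\,\pi\big(\sigma(M_t;v,u_t)\big). \tag{14}$$

Fix $t$. Condition on the independent randomness, on the transcript $\kappa_x$, and on the secrets of all nodes off the path to $x$. This determines the transcript of every node that has begun by slot $t$, because $\mathrm{rev}_i$ is a function of $\mathrm{rev}_{i'}$ for $i\le i'$. It therefore determines the arrivals so far, the plan $M_t$, and the node $u_t$.

Under this conditioning, the bits $g$ at the steps with $x_j=1$ and the bits $h$ at the steps with $x_j=2$ remain independent and uniform. So the signs of $\sigma(M_t;v,u_t)$ are independent and uniform, and its expected price is $\bar\pi(v,u_t)$. By (4), the inner sum in (14) has conditional expectation $1$. ∎

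### D. Proof of Theorem 1

We fix the graph by sampling and then deleting short cycles, following the method of Erdős [12].

**Lemma 5.** *For large $m$, the labels and colors can be chosen, and at most $4B$ links deleted, so that:*

1. *every independent set lies on a plan;*
2. *for all $\eta$ and $\mathbf M$, at most $\mathcal G(\eta,\mathbf M)+2^{-m/4}ST$ packets have their link on $M_t$ in some slot $t$ of their lifetime.*

*Proof.* Fix $\eta$ and $\mathbf M$. Before any deletion, the count in part 2 is a sum of $N$ independent indicators with mean $\mathcal G(\eta,\mathbf M)$. By Hoeffding's inequality and (13), it exceeds the stated bound with probability at most
$$\exp\big(-2^{m/2+1}T/(m+1)\big).$$
There are at most $(4\cdot12^mB)^T=e^{O(mT)}$ pairs $(\eta,\mathbf M)$. Thus part 2 holds with probability tending to $1$, and deleting links preserves it.

Call a pair $(x,z)$ a *site*, and say that a link *visits* it if condition (a) holds. A *short cycle* is one of the following:

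- two links that both visit two distinct sites;
- three links and three distinct sites, one for each pair of the links, such that each pair visits its site.

The number of links is at most
$$K_0=2\cdot12^mSB,$$
since there are at most $12^i$ groups at depth $i$, each with at most $S3^{m-i}B$ links.

A link visits at most one site per leaf, so the sites of a short cycle have distinct leaves. For $j\in\{2,3\}$, a given choice of $j$ links and $j$ leaves therefore forms a short cycle with probability at most $B^{-j}$. Put $\Delta=3^mK_0/B=2\cdot72^m$, so that $B=\Delta^3$. The expected number of short cycles is at most $\Delta^2+\Delta^3\le2B$. With probability at least $1/2$ there are at most $4B$ of them. Fix an outcome with this property and part 2, and delete one link from each short cycle.

Let $I$ be an independent set of the remaining graph. A single link lies on a plan: take guesses consistent with its group and follow $\mathrm{dir}$ to a leaf. So assume that $|I|\ge2$.

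Any two links of $I$ lie on a common plan, and thus visit exactly one common site. Let $(x,z)$ be the common site of $l,l'\in I$, and let $l''$ be a third link of $I$. The three pairwise common sites are not all distinct. If two of them coincide, that site is visited by all three links and must be $(x,z)$. Hence all links of $I$ visit $(x,z)$, and any two of them lie on a common plan with that site.

For this fixed $x$, conditions (b) and (c) for a link of $I$ prescribe the values of some of the $2m$ bits of $\theta$ and leave the others free. These prescriptions are pairwise consistent, so they have a common extension $\theta$. All of $I$ lies on $(x,z,\theta)$. ∎

*Proof of Theorem 1.* Use the graph of Lemma 5. The links on a plan form an independent set, so by part 1 every maximal independent set is exactly the set of links on some plan. There are thus at most $12^mB$ maximal independent sets. There are at most $2\cdot24^mB$ links, and the deadlines are at most $3^mB$. For large $m$, all three numbers are at most
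$$16\,(24\cdot72^3)^m\le e^{16.1m}.$$
Given $n$, take $m=\lfloor(\ln n)/16.1\rfloor$ and call the graph $G_n$.

Every possible transcript has positive probability, so all $\bar a_l>0$. The schedule of Section III-C still delivers every packet, which proves part 1.

Each period has at least $N_0=N-4B$ packets. Given a causal policy, choose by a fixed rule a plan $M_t$ containing its schedule in slot $t$. Condition on all earlier periods. By Lemmas 4 and 5, the expected number of deliveries in the current period is at most $N/4+(1+2^{-m/4})ST$. By (13) and $B/(ST)=6^{-m}$, this is at most $\big(\frac12+O(e^{-m/600})\big)N_0$. Since $e^{-m/600}=O(n^{-1/9660})=o(n^{-\alpha})$, for large $n$ we have
$$\mathbb E[\text{deliveries in a period}\mid\text{earlier periods}]\le\gamma_0N_0,\qquad\gamma_0=\tfrac12+n^{-\alpha}. \tag{15}$$

If all links require $p>\gamma_0$, then by (1) the expected total deficit grows by at least $(p-\gamma_0)N_0$ per period. The deficits are therefore not stable. ∎

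### E. Proof of Theorem 2

We find one finite traffic sequence on which $\mu$ performs poorly from every initial deficit vector, and then repeat it. We use the following form of Warren's bound [13], [14]: for fixed $K$ and $D$, any $J$ polynomials of degree at most $D$ in $K$ real variables realize $O(J^K)$ sign vectors in $\{-,0,+\}^J$.

Fix $G_n$, a semialgebraic policy $\mu$, and a common delivery ratio $p\in(\gamma_0,1]$. Put $\delta=(p-\gamma_0)N_0/3$. Let $\xi$ be the traffic of $L$ independent periods. In this proof, asymptotic notation refers to $L\to\infty$ with everything else fixed. The buffers are empty between periods, and they take only finitely many values.

*Rounding.* Round each decision probability of $\mu$ down to a multiple of $L^{-2}$. Assign the remaining probability to idling with unchanged memory. For every $\xi$ and every initial state, the rounded policy can be coupled with $\mu$ so that they agree in all $LT$ slots with probability $1-O(1/L)$.

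*Counting Behaviors.* Let $w\ge0$ be the initial deficit vector. By induction on (1), during these $LT$ slots each deficit has the form $\max\{w_l+b_l,\ b'_l\}$, where
$$b_l,b'_l\in\{i+pj:\ i,j\in\mathbb Z,\ |i|,|j|\le LT\}.$$
The vectors $b,b'$ are determined by the past admissions and transmissions, without reference to $w$.

Hence the rounded policy started from $w$ is described by a table. The table gives the decision probabilities for each value of the memory, the buffers, the arrivals, and $(b,b')$. It has $L^{O(1)}$ entries, and each entry is determined by comparing a probability with the multiples of $L^{-2}$. Each comparison is a Boolean combination of $O(1)$ polynomial inequalities in $w$, of degree $O(1)$. By Warren's bound, only $L^{O(1)}$ tables occur as $w$ ranges over $\mathbb R_+^K$.

*Choosing the Traffic.* Each pair $H$ of a table and an initial memory state is a causal policy, so it satisfies (15). Let $Q_H(\xi)$ be the conditional probability, given $\xi$, that it delivers more than $(\gamma_0N_0+\delta)L$ packets. By the Azuma–Hoeffding inequality,
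$$\mathbb E\Big[\sum_HQ_H(\xi)\Big]\le L^{O(1)}e^{-\delta^2L/(2N^2)}=o(1).$$
So some $\xi$ has $\max_HQ_H(\xi)=o(1)$. Taking the coupling into account, for large $L$ the policy $\mu$ delivers at most $(\gamma_0N_0+2\delta)L$ packets of this $\xi$ in expectation. This holds for every initial memory state and every initial deficit vector.

Repeat $\xi$ forever. The resulting traffic is a deterministic cycle, and hence an irreducible finite Markov chain. A fixed cyclic timetable, which is a causal policy, delivers all its packets. Thus $\Lambda$ contains every vector between $0$ and $\bar a$.

Under $\mu$, each repetition increases the expected total deficit by at least
$$pN_0L-(\gamma_0N_0+2\delta)L=\delta L.$$
Hence $p\bar a\notin\Lambda_\mu$, and $\gamma^\star_\mu(G_n)\le p$. Letting $p$ decrease to $\gamma_0$ completes the proof. ∎

## VI. Conclusion

On graphs with at most $n$ maximal independent sets, the best worst-case guarantee of causal scheduling against the non-causal region is $\frac12+n^{-\Theta(1)}$. The use of deadlines, history and traffic statistics therefore cannot raise the margin of AMIX-MS to a constant, or even to $n^{-o(1)}$. For finite-memory semialgebraic policies, the same limit applies to the efficiency ratio. The bounds on the exponent, $10^{-4}$ and $1$, are far apart, and we do not know whether the order $1/n$ of the margin of AMIX-MS is optimal.
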